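# SURVIVABLE NETWORK DESIGN: MESH EFFICIENCY OF P-CYCLES IN REGULAR NETWORKS OF LARGE DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that p-cycles asymptotically match the spare capacity of unrestricted rerouting in every two-edge-connected $d$-regular network with unit link costs and equal working capacities. No restoration scheme has redundancy below $1/(d-1)$. Simple p-cycles with fractional multiplicities protect all links with redundancy $(1+O(d^{-1/400}))/(d-1)$. The bound is uniform in the number $n$ of nodes and assumes neither a Hamiltonian cycle nor expansion. Integer multiplicities cost $O(n)$ further capacity units. These are existence results, asymptotic in $d$. They extend to networks with a spanning regular subgraph of nearly maximum degree, but not to all networks with a bounded ratio of degrees.

**Keywords:** Chords, p-cycles, redundancy, regular graphs, survivable network design.

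## 1. Introduction

This paper concerns the spare capacity needed to protect a network by cycles. Let $G=(N,E)$ be a simple two-edge-connected graph with $n$ nodes and $m$ links, each link carrying $W$ units of working capacity. Spare capacity must be added so that the traffic survives the loss of any single link. The ratio of total spare capacity to total working capacity is the *redundancy* of the design.

Mesh restoration may send disrupted traffic along arbitrary paths. Even with this freedom, a network of degree $d$ needs redundancy at least $1/(d-1)$; see Doucette and Grover [5]. Rings switch faster, but they need redundancy at least 1.

Grover and Stamatelakis [8] proposed *p-cycles* to combine the two advantages. A p-cycle is a preconfigured cycle of spare capacity that protects its chords as well as its own links. Rajan and Atamtürk [14] optimized directed p-cycles jointly with the working flows. They proved that pricing the cycles is $\mathcal{NP}$-hard, and observed on small dense graphs that the resulting capacity is close to that of global rerouting.

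The classical explanation of this efficiency rests on Hamiltonian cycles [15, 16]. Such a cycle has $n$ links, and all other links are its chords. Regular networks, however, need not be Hamiltonian, even when they are $d$-connected [12]. A two-edge-connected one may be a long string of small pieces joined at cut nodes, with no cycle longer than $O(d)$.

Cycles with many chords have also been studied in extremal graph theory. Chen, Erdős and Staton [2] asked how many links force a cycle with as many chords as nodes. Average degree $\log^8 n$ suffices [7], and a recent preprint obtains an inverse Ackermann bound [4]. Large constant minimum degree forces a cycle with almost linearly many chords [6]. Regular sublinear expanders of sufficiently large polylogarithmic degree have nearly Hamiltonian cycles [11]. These results supply efficient cycles, but a survivable design has to protect *every* link. Moreover, the target is about $Wn/2$ spare units for $dn/2$ links. Hence only an $o(1/d)$ fraction of the links can be left to ordinary ring protection.

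Here we prove that, with unit link costs and fractional multiplicities, p-cycles attain the bound $1/(d-1)$ asymptotically in **all** two-edge-connected regular networks. The error term depends on $d$ alone. For equal demands between adjacent nodes, it follows that the linear relaxation of the model in [14] needs only $1+o(1)$ times the *spare* capacity of global rerouting. With integer multiplicities and $W=1$, we obtain cycles of total length $O(n)$ such that every link is on one of them or is a chord of one.

The exponent in our error term is small, so the theorem gives no numerical guarantee at the degrees found in practice. We make no claim about running time.

**Outline.** Section 2 gives the models, the main theorem, and an example showing that large degrees alone do not suffice. Section 3 develops a merging theorem for disjoint cycles in arbitrary graphs, together with two lemmas. Section 4 constructs the p-cycles. Section 5 lists open questions.

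## 2. Link restoration

### 2.1 Global and local restoration

Throughout, a capacity unit costs 1 on every link and serves both directions. There are no routing costs and no existing capacities. Each node has a demand of $W$ units to each neighbor, where $W$ is a positive integer. Without survivability the optimal cost is $Wm$. The *spare capacity* of a design is its cost minus $Wm$.

Global link restoration (GLR) asks for capacities $y$ that can route all demands after the deletion of any one link. *Local restoration* asks for a vector $s$ that can carry $W$ units between the ends of each link $e$ in $G-e$. Such a vector gives the (GLR) solution $y_e=W+s_e$. The following bound is the usual node-cut argument [5].

**Proposition 1** *Every fractional solution of (GLR) has spare capacity at least $Wn/2$. If $G$ is $d$-regular, its redundancy is at least $1/(d-1)$.*

PROOF: Let node $v$ have degree $d_v$, and let its link of largest capacity fail. The other links at $v$ must carry $Wd_v$ units. So the total capacity at $v$ is at least
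$$\frac{Wd_v^2}{d_v-1}=Wd_v+\frac{Wd_v}{d_v-1}.$$
Sum over $v$ and divide by two. $\diamond$

### 2.2 Spare capacity assignment

Let $P$ be the set of simple cycles of $G$, and let $|p|\ge3$ be the length of $p\in P$. The *protection* $q_{pe}$ that $p$ gives to link $e$ is 2 if $e$ is a chord of $p$, 1 if $e$ is on $p$, and 0 otherwise. The model of [8] is
$$
\text{(SCA)}\qquad \min\Big\{\sum_{p\in P}|p|\,w_p:\ \sum_{p\in P}q_{pe}w_p\ge W\ \ \forall e\in E,\quad w\in\mathbf Z_+^P\Big\}.
$$

**Theorem 1** *Let $\gamma=1/400$. There is an absolute constant $C$ with the following property. Let $G$ be a simple two-edge-connected graph of maximum degree $d$ that has a spanning $r$-regular subgraph with $r\ge d^{1-\gamma}$. Then the optimal value of (SCA) is at most*
$$(1+Cd^{-\gamma})\frac{Wn}{2}+Cn,$$
*and that of its linear relaxation is at most $(1+Cd^{-\gamma})Wn/2$.*

*In particular, if $G$ is $d$-regular, the optimal fractional redundancy lies between $1/(d-1)$ and $(1+Cd^{-\gamma})/(d-1)$.*

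The proof occupies Sections 3 and 4. We first show that the regular subgraph cannot be replaced by a bound on the ratio of the degrees.

**Proposition 2** *There are networks with degrees $k+3$ and $20k$ for which the linear relaxation of (SCA) costs at least $220/217-o(1)$ times fractional local restoration, as $k\to\infty$.*

PROOF: By scaling, let $W=1$. Take $2k$ disjoint Petersen graphs and $k\ge2$ further, pairwise nonadjacent nodes. Join each further node to all Petersen nodes. Put spare capacity $9/20$ on each Petersen link and $1/(10(k-1))$ on each joining link.

Every cut contains either at least $10k$ joining links, or at least three Petersen links and $k$ joining links. In both cases it retains capacity at least 1 after a failure. Thus local restoration costs at most $31/4+o(1)$ per Petersen graph.

Now let a cycle use $j\ge1$ nodes of one Petersen graph and $2i$ joining links at those nodes. It has $j+i$ links touching this graph, of which $j-i$ are inside it.

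If $j\le9$, these nodes induce at most $(3j-3)/2$ links. The total protection given to the 15 Petersen links is then at most $2j-3+i$. If $j=10$, it equals $20+i$, and $i\ge1$ because the Petersen graph is not Hamiltonian. Either way it is at most $\frac{21}{11}(j+i)$. So p-cycles cost at least $15\cdot\frac{11}{21}=\frac{55}{7}$ per Petersen graph. $\diamond$

### 2.3 Routing of flows and slacks

The model (RFS) of [14] chooses a routing with arc loads $x_{ij}$, integer capacities $y$, and slacks $z_c\ge0$ on directed cycles. It minimizes $\sum_e y_e$ subject to
$$
x_{ij}\le\sum_{c:\ [ij]\text{ chord of }c}z_c+\sum_{c\ni(ji)}z_c,
\qquad
x_{ij}+\sum_{c\ni(ij)}z_c\le y_{[ij]}
$$
for every arc $(ij)$.

**Corollary 1** *For the networks of Theorem 1, with the costs and demands of Section 2.1, the optimal spare capacity of (RFS) is at most $1+Cd^{-\gamma}+2C/W$ times that of (GLR). For the linear relaxations the factor is $1+Cd^{-\gamma}$.*

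PROOF: Route each demand on its own link. Given a solution $w$ of (SCA), put slack $w_p$ on both orientations of $p$ and set $y_e=W+\sum_{p\ni e}w_p$. Both constraints hold. Apply Theorem 1 and Proposition 1. $\diamond$

The same slacks protect any other traffic whose arc loads are at most $W$.

## 3. A cycle merging approach

A *packing* is a family of node-disjoint cycles. A cycle *spans* a link if it contains both ends of the link. A *block* is a path contained in a cycle, and its *interior* consists of its nodes other than the two ends.

To *open* a block at two distinct nodes, we delete the links and the interior nodes of its subpath between them. Suppose that we open several disjoint blocks of a packing. Suppose also that we then join the exposed nodes in pairs, by new links or by two-link paths through distinct new nodes. All degrees are again 2, so the result is a packing. This is a form of the patching operation used for the traveling salesman problem [10].

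All constants in $O(\cdot)$ are absolute. We use three known facts.

**(F1)** (Christoph et al. [3, Theorem 1.1], improving on Vishnoi [17].) Let a digraph on $n$ nodes have no parallel arcs, and let all in-degrees and out-degrees equal $r\ge2$. Then its nodes can be partitioned into $O(n\log r/r)$ directed cycles. Cycles of length two are allowed here.

**(F2)** (Chakraborti et al. [1], a special case of Lemma 3.3.) There is a constant $c>0$ such that the following holds. Let a bipartite graph have maximum degree at most $d$, and let all nodes of a largest side have degree exactly $s\ge2$. Then it has an $r$-regular subgraph for every positive integer $r\le cs/\log d$.

**(F3)** (Jaeger [9].) The links of a bridgeless graph can be covered by three subgraphs with even degrees. Hence they can be covered by cycles whose total length is at most three times the number of links.

### 3.1 Merging of disjoint cycles

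The next theorem holds in every graph. It shows that cycles can be merged, at a small loss of nodes, until a small set of nodes meets all links between them.

**Theorem 2** *Let $\mathcal C$ be a packing of $\kappa$ cycles, let $\mu$ be nonnegative node weights of total at most 1, and let $0<\varepsilon\le1$. There are a packing $\mathcal C'$ of at most $\kappa$ cycles, using only nodes of $\mathcal C$, and a set $H$ of $O(\kappa/\varepsilon^2)$ nodes such that:*

1. *the nodes on $\mathcal C$ but not on $\mathcal C'$ have weight at most $\varepsilon$;*
2. *every link between two different cycles of $\mathcal C'$ has an end in $H$;*
3. *at most $8\kappa$ links of $\mathcal C'$ are not on $\mathcal C$.*

PROOF: Initially all cycles are *active* and $H=\emptyset$. Each round either merges active cycles or retires some of them into $\mathcal C'$. Consider a round with $j\ge1$ active cycles, and put
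$$B=\big\lceil 24(\kappa/j)^{1/3}/\varepsilon\big\rceil .$$

Traverse the active cycles one after another and cut them into blocks. End a block as soon as its weight reaches $1/(jB)$ or its cycle is exhausted. This gives at most $2jB$ blocks, linearly ordered by the traversal. Each has interior weight at most $1/(jB)$. At least $j/2$ cycles have at most $4B$ blocks; call them *light*.

Build a matching $M$ of links between different active cycles. Each link of $M$ is *owned* by a light cycle containing one of its ends, and no cycle may own more than $1600B^2$ links. Add links for as long as possible.

*Case 1: at least $j/4$ light cycles own fewer than $1600B^2$ links.* By maximality, every link from such a cycle to another active cycle meets a node of $M$. Retire these cycles, and add the at most $3200B^2j$ nodes of $M$ to $H$.

*Case 2: otherwise.* At least $j/4$ light cycles own exactly $1600B^2$ links. Each of them has a block, its *gate*, that meets $400B$ of the links it owns.

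If two of these links lead from a gate to the same block, open both blocks and add the two links. This merges two cycles and ends the round. So assume that the $400B$ links at each gate lead to distinct blocks. Call the first $200B$ of these blocks *early* for that gate, and the others *late*.

Independently color each block red with probability $1/(100B)$, blue with the same probability, and leave it uncolored otherwise. Call a cycle with a gate *good* if one of its early blocks is red, one of its late blocks is blue, and none of its own blocks is colored. These three events concern disjoint sets of blocks. So the cycle is good with probability at least $(1-e^{-2})^2\cdot0.92>1/2$.

The expected number of good cycles exceeds $j/8$, while that of colored blocks is at most $j/25$. Fix a coloring with more good cycles than colored blocks.

Form a multigraph on the colored blocks. Each good cycle contributes one edge, which joins a red early block to a blue late block. This multigraph has a cycle, of some even length $\ell\ge2$. Open its $\ell$ colored blocks and the gates of its $\ell$ good cycles, and add the corresponding $2\ell$ links of $M$. The exposed nodes are distinct because $M$ is a matching.

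We count the resulting cycles. Suppose that the $\ell$ colored blocks lie on $g$ cycles. None of these is good. Opening the blocks cuts them into $\ell$ *segments*, and each new cycle alternates between segments and opened good cycles.

Suppose that a new cycle has only one segment. The ends of this segment are in a red block and in a later blue block. So it is one of the $g$ segments that wrap around the starting point of a traversal, or one of the $\ell/2$ segments that start in a red block. The number of new cycles is therefore at most
$$\tfrac12\big(\ell+(\ell/2+g)\big)=3\ell/4+g/2 .$$
They replace $\ell+g$ cycles, so the number of active cycles falls by at least $\ell/4$.

*Totals.* Consider a round that lowers $j$ by $i\ge1$. In Case 1 it adds $O(iB^2)$ nodes to $H$. In Case 2 it opens at most $8i$ blocks and adds at most $8i$ links. Summing over the rounds,
$$\sum i\,j^{-2/3}\le\sum_{l=1}^{\kappa}l^{-2/3}\le3\kappa^{1/3}.$$
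Hence the lost weight is at most $\sum 8i/(jB)\le\varepsilon$, and $|H|=O(\kappa/\varepsilon^2)$. Property 3 follows from $\sum i=\kappa$. Property 2 follows from Case 1, since no node ever joins the active cycles. $\diamond$

**Corollary 2** *For $r\ge2$, every $r$-regular graph has a packing that spans all but an $O((\log r/r)^{1/3})$ fraction of its links.*

PROOF: Replace each link by two opposite arcs, apply (F1), and drop the cycles of length two. Apply Theorem 2 with uniform weights and $\varepsilon=(\log r/r)^{1/3}$. An $O(\varepsilon)$ fraction of the nodes is in $H$ or off the packing. Every link between the other nodes is spanned. $\diamond$

We use Corollary 2 only as a tool and claim no priority for it, as it is close to the subject of [4, 6, 11]. It leaves far more than $n$ links unprotected, so it does not imply Theorem 1.

### 3.2 Chaining through outside nodes

The next lemma finds long cyclic sequences of objects joined through distinct nodes. The choice of a minimal family in its proof follows Pyber [13].

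**Lemma 1** *Let $k\ge1$ and $a\ge4k$ be integers, let $h>0$, and let $Z$ be a set of at most $h$ nodes. Consider at least $32kh/a$ items. Each item has two disjoint* port sets *in $Z$, both of size at least $a$. Each also has a possibly empty set of* residents, *and different items have no common resident.*

*Then for some $\ell>k$ there are distinct items $J_1,\dots,J_\ell$ and distinct nodes $z_1,\dots,z_\ell$ such that, cyclically, $z_i$ is in one port set of $J_i$ and $z_{i+1}$ is in the other. Moreover, no $z_i$ is a resident of any of these items.*

We call such a sequence a *chain*, and the $z_i$ its *connectors*.

PROOF: Shrink all port sets to size $a$. Form $Z'$ by sampling each node of $Z$ independently with probability $4k/a$. By Chebyshev's inequality, a port set has at least $k$ sampled nodes with probability at least $5/9$. Both port sets of an item do so with probability greater than $1/4$.

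Since $\mathbf E|Z'|\le4kh/a$, some outcome has more than $2|Z'|$ such items. Discard those with a resident in $Z'$. More than $|Z'|$ remain.

For a family $\mathcal J$ of remaining items, let $Z(\mathcal J)$ be the set of their sampled ports. Choose a minimal nonempty $\mathcal J$ with $|Z(\mathcal J)|\le|\mathcal J|$. Then $|\mathcal J|\ge2$, and every proper nonempty subfamily has more sampled ports than items. Thus $|Z(\mathcal J)|=|\mathcal J|$, and Hall's theorem matches each node of $Z(\mathcal J)$ to a different item having it as a port.

Draw arcs from each node $z\in Z(\mathcal J)$ to the sampled nodes in the other port set of its item. This digraph is loopless and has minimum out-degree at least $k$. The last node of a longest directed path has all its out-neighbors on the path. The earliest of them closes a directed cycle with more than $k$ nodes, which is the required chain. $\diamond$

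### 3.3 Covering a few links

**Lemma 2** *Let $G$ be simple and two-edge-connected, with minimum degree at least $r$. Any set $X$ of links can be covered by cycles of total length $O(|X|+n/r)$.*

PROOF: Let $K$ consist of the ends of $X$ and a maximal set of nodes at pairwise distance at least 3. Then $|K|\le2|X|+n/r$, and every node is within distance 2 of $K$.

Extend a breadth-first forest rooted at $K$ to a spanning tree $T$ by adding $|K|-1$ links. The smallest subtree $T_0$ containing $K$ has at most $5|K|$ links. Every node is within distance 2 of $T_0$ in $T$.

For each link $e$ of $T_0$, choose another link of $G$ joining the two components of $T-e$. Its fundamental cycle contains $e$ and has at most five links outside $T_0$. Each link of $X\setminus T_0$ also closes a cycle with $T_0$. The union of all these cycles is bridgeless, contains $X$, and has at most $|X|+30|K|$ links. Apply (F3). $\diamond$

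## 4. Construction of the p-cycles

We allow two kinds of error. A set of nodes may be *lost*, provided that it is light for weights prescribed in advance. Averaging will later spread this loss evenly. In addition, $o(n)$ links may be *exceptional*. They will be covered by Lemma 2.

### 4.1 One layer of cycles

**Theorem 3** *Let $d$ be sufficiently large and put $\lambda=\lfloor d^{1/200}\rfloor$. Let $G$ be a simple graph of maximum degree at most $d$. Let $\mathcal C_0$ be a packing for which the number of cycles plus the number of uncovered nodes is at most $\lambda n/d$. Let $\mu$ be nonnegative node weights of total 1.*

*Then there are a family $\mathcal P$ of cycles of total length at most $n+O(n/\lambda)$, a node set $\Lambda$ with $\mu(\Lambda)\le3/\lambda$, and a set $X$ of $O(n/\lambda)$ links with the following property. Every link is a chord of a cycle of $\mathcal P$, unless it is in $X$, is on $\mathcal C_0$, or has an end in $\Lambda$.*

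One application of Theorem 2 leaves a set $H$ that may meet many more than $n$ links. The plan is to let the nodes of $H$ lie on several cycles each. With this freedom we either finish a cycle at once or make it part of a packing with far fewer than $n/d$ cycles. A second application of Theorem 2 then leaves only $o(n)$ links.

PROOF: Put $u=n/d$. We use $d\ge\lambda^{200}$, and the fact that $\lambda$ is large, without further comment.

**Step 1: rings and hubs.** Apply Theorem 2 to $\mathcal C_0$ with $\varepsilon=1/\lambda$. Call the resulting cycles *rings*; there are at most $\lambda u$ of them. Add the nodes not covered by $\mathcal C_0$ to $H$, and call the nodes of $H$ *hubs*. Then $|H|=O(\lambda^3u)$, so $|H|\le\lambda^4u$. At most $\lambda^4n$ links meet $H$.

**Step 2: links in a small dense set.** Let $S$ consist of the hubs and all nodes with at least $\lambda^{11}$ neighbors in $H$. Then $|S|\le2n/\lambda^7$. Consider the links inside $S$ that meet $H$, and suppose that at least $n/\lambda$ of them are not yet spanned by $\mathcal P$.

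These unspanned links contain a bipartite graph of minimum degree at least $\lambda^6/4$. Trim the degrees on its larger side to $\lceil\lambda^6/4\rceil$. By (F2), it has a $4\lambda^5$-regular subgraph. By Corollary 2, some packing spans at least half of the links of that subgraph. So some cycle spans at least $\lambda^5$ previously unspanned links per node. Add this cycle to $\mathcal P$ and repeat.

The cycles added have total length at most $\lambda^4n/\lambda^5=n/\lambda$. Put the fewer than $n/\lambda$ remaining links into $X$.

A *spoke* is a link from a hub to a ring node outside $S$. The latter node is its *foot*. A spoke belongs to the ring or block that contains its foot. There are at most $\lambda^4n$ spokes, and each node is the foot of fewer than $\lambda^{11}$ of them.

**Step 3: inserting hubs into small rings.** Call a ring *large* if it has at least $\lambda^{15}d$ spokes, and *small* otherwise. There are at most $u/\lambda^{11}$ large rings. Put $t=d^{2/3}$ and treat each small ring $R$ separately.

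Suppose that a hub off the current cycle has at least $t$ spokes with feet on the cycle. These feet cut the cycle into at least $t$ paths. Among the paths that contain no previously inserted hub, open one of least interior weight, and insert the hub in its place. Repeat for as long as possible.

Inserted hubs are never removed, so there are at most $\lambda^{15}d/t\le t/(2\lambda)$ insertions. Each therefore has at least $t/2$ paths to choose from, and loses weight at most $2\mu(R)/t$. The total loss is at most $\mu(R)/\lambda$.

When the process stops, call a spoke of $R$ *weak* if its foot is on the current cycle and its hub is not. Each hub has fewer than $t$ weak spokes of $R$. If $R$ has at most $d/\lambda^2$ weak spokes, add the current cycle to $\mathcal P$ and the weak spokes to $X$. Over all rings, this puts at most $n/\lambda$ links into $X$.

Otherwise, undo the insertions and call $R$ *pending*. It keeps its set of weak spokes. Choose $2\lambda$ consecutive disjoint paths on $R$, each with between $d/(4\lambda^3)$ and $d/(2\lambda^3)$ weak spokes. Pair consecutive paths into $\lambda$ blocks, and select a block of weight at most $\mu(R)/\lambda$. Each of its two *halves* has at least $2d/\lambda^4$ weak spokes.

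**Step 4: chaining the pending rings.** We combine pending rings into long cycles and collect these in *batches*. Each batch will be a packing, but different batches may share hubs. For the current batch, let $U$ consist of its connectors and all hubs on the rings used for it. Start a new, empty batch whenever $|U|\ge u/\lambda^{21}$.

Suppose that at least $u/\lambda^{16}$ rings are still pending. At most $|U|$ of them contain a node of $U$. At most $\lambda^4|U|$ of them have more than $d/\lambda^4$ weak spokes into $U$. Since $|U|<u/\lambda^{21}$, at least $32u/\lambda^{17}$ pending rings have neither property.

For each of these rings, each half has weak spokes to at least $d/(\lambda^4t)\ge2\lambda^{33}$ hubs outside $U$. From these hubs choose two disjoint port sets, one for each half. Apply Lemma 1 with
$$k=\lambda^{12},\qquad a=\lambda^{33},\qquad h=\lambda^4u,$$
taking the nodes of a ring as its residents.

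For each ring of the chain, open its selected block at the feet of its two connecting spokes, one in each half. Joining the resulting paths through the connectors gives a single cycle. It is disjoint from the other cycles of the current batch, and we add it to that batch. Its rings cease to be pending. Each of them loses at most a $1/\lambda$ fraction of its weight.

Stop when fewer than $u/\lambda^{16}$ rings are pending. Add these rings to $\mathcal P$ unchanged, and put their at most $n/\lambda$ spokes into $X$. Let the large rings form one further batch.

A chain has one connector per ring, so the sizes of the sets $U$ sum to at most $\lambda u+\lambda^4u$. Hence there are at most $2\lambda^{25}+2\le\lambda^{26}$ batches. Each chain uses more than $\lambda^{12}$ rings, so the batches contain at most $2u/\lambda^{11}$ cycles in all.

For each batch, take a separate copy of the subgraph of $G$ induced by $H$ and the nodes of the batch. Let $G^*$ be the disjoint union of these copies. The batches form one packing of $G^*$, and every cycle of $G^*$ corresponds to a simple cycle of $G$. Each non-hub node and each spoke has at most one copy in $G^*$. The number of hubs of $G^*$ is at most
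$$h^*=\lambda^{30}u .$$

Define weights $\mu^*$ on $G^*$ as follows. A non-hub node keeps its weight $\mu$. A hub of $G^*$ gets its number of spokes divided by $\lambda^4n$. The total weight is at most 2.

**Step 5: placing the other hubs on cycles.** This step takes place in $G^*$. A hub is *loose* if it has not been on the packing at any time since the start of this step. Put
$$k=\lambda^{41},\quad T=\lambda^{72},\quad a=\lambda^{103},\quad f=\lambda^{134},\quad b=\lambda^{150}.$$

Cut the cycles into blocks. End a block as soon as it has at least $b$ spokes, its weight reaches $b/(\lambda^4n)$, or its cycle is exhausted. There are at most $4\lambda^4n/b$ blocks. Each has at most $2b$ spokes and interior weight at most $b/(\lambda^4n)$.

*(a) Direct insertion.* While an unopened block has two spokes to the same loose hub, open it at their feet and insert the hub. This opens at most $h^*$ blocks and preserves the number of cycles. Afterwards, the spokes from any unopened block to loose hubs go to distinct hubs.

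*(b) Marking.* Choose a maximal family $\mathcal S$ of unopened blocks together with *marks*, subject to two rules:

- Each block of $\mathcal S$ has exactly $f$ marked spokes. They have distinct feet and lead to loose hubs.
- Each hub has at most $T$ marked spokes.

Call a hub *full* if it has exactly $T$ marks. We have
$$|\mathcal S|\le Th^*/f=h^*/\lambda^{62}.$$

The blocks opened in (a) and those of $\mathcal S$ number at most $2h^*$. Together they have at most $4bh^*\le n/\lambda$ spokes.

By maximality, any other block has fewer than $f$ nodes with a spoke to a loose hub that is not full. These other blocks therefore have at most
$$f\lambda^{11}\cdot4\lambda^4n/b=4n/\lambda$$
spokes to such hubs. It remains to place almost all full hubs.

*(c) Releasing paths.* In each block of $\mathcal S$, call the first $2a$ and the last $2a$ marks *outer*, and the rest *inner*. A block of $\mathcal S$ is *available* if it is unopened and each of its two outer groups still leads to at least $a$ loose hubs. These hubs form its two port sets.

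While at least $32h^*/a$ blocks are available, apply Lemma 1 with length parameter 1 and no residents. Open each block of the chain at the feet of the two outer marks used, and join the exposed nodes through the connectors. A chain of $\ell$ blocks places $\ell$ hubs. It raises the number of cycles by at most $\ell$.

At most $|\mathcal S|$ hubs are placed in this way, and they carry at most $T|\mathcal S|$ marks. An unopened block that is not available has more than $a$ of these marks. Hence at most
$$\frac{32h^*+T|\mathcal S|}{a}\le\frac{2\lambda^{10}h^*}{a}$$
blocks of $\mathcal S$ stay unopened. They carry at most $2kh^*$ marks. There are at most $4a|\mathcal S|\le4kh^*$ outer marks in all.

Thus all but $6kh^*$ marks are inner marks of opened blocks. Their feet lie on the deleted parts of those blocks. These parts are at most $|\mathcal S|$ disjoint paths off the packing, which we call *free paths*.

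*(d) Forming cycles of hubs.* An inner mark is *live* if its foot is on a free path and its hub is loose. Divide the live marks on each free path into consecutive groups of $8k$, leaving fewer than $8k$ over. Regard each group as an item without residents. Its port sets are the hubs of its first $4k$ and of its last $4k$ marks.

If there are at least $8h^*$ groups, Lemma 1 with port size $4k$ gives a chain of more than $k$ groups. In each of them, take the subpath between the feet of the two marks used. These subpaths are disjoint, and with the connectors they form a cycle disjoint from the packing. Add this cycle to the packing, delete the subpaths from the free paths, regroup, and repeat.

Each subpath corresponds to one newly placed hub, so at most $h^*$ subpaths are deleted. Each contains the feet of at most $8k$ marks that were live when it was chosen. Each raises the number of free paths by at most one.

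At the end there are fewer than $8h^*$ groups and at most $2h^*$ free paths. So at most $80kh^*$ marks are live. Consequently, at most $(6+8+80)kh^*$ marks lead to hubs that are still loose. The number of full hubs that are still loose is thus at most
$$94kh^*/T=94u/\lambda ,$$
and they have at most $94n/\lambda$ spokes.

*Outcome of Step 5.* Together with the counts in (b), at most $99n/\lambda$ spokes lead to loose hubs. Put them into $X$. The packing now has at most
$$2u/\lambda^{11}+|\mathcal S|+h^*/k\le4u/\lambda^{11}$$
cycles. The nodes removed from it have $\mu^*$-weight at most $2h^*b/(\lambda^4n)\le\lambda^{-5}$.

**Step 6: the final merge.** Apply Theorem 2 in $G^*$ with weights $\mu^*/2$ and $\varepsilon=\lambda^{-5}$. Add the resulting cycles to $\mathcal P$. The resulting node set $H'$ has size $O(\lambda^{10}u/\lambda^{11})=O(u/\lambda)$. So $O(n/\lambda)$ links of $G^*$ meet $H'$, and we put the corresponding links of $G$ into $X$.

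The nodes removed in Steps 5 and 6 have $\mu^*$-weight at most $3\lambda^{-5}$. By the definition of $\mu^*$, the hubs among them have at most $3n/\lambda$ spokes. Put these into $X$ too.

**Verification.** Let $\Lambda$ be the set of non-hub nodes that lie on none of the cycles added to $\mathcal P$ in Steps 3, 4 and 6. Step 1 loses weight at most $1/\lambda$, and so do Steps 3 and 4 together. Hence $\mu(\Lambda)\le2/\lambda+3\lambda^{-5}\le3/\lambda$.

Consider a link outside $X$ with no end in $\Lambda$. We check that it is spanned.

- *Neither end is a hub.* By Step 1, both ends lie on the same ring. If this ring went to $\mathcal P$ in Step 3 or 4, the link is spanned. Otherwise it is a link of $G^*$ that avoids $H'$ and has both ends on the final packing. By Theorem 2 it is spanned.
- *One end is a hub and the other is in $S$.* The link is spanned by Step 2.
- *The link is a spoke.* If its ring went to $\mathcal P$ in Step 3, the spoke is not weak, so it is spanned. Otherwise its ring went to a batch. The copy of its hub is neither loose nor removed, so it is on the final packing. Again Theorem 2 applies.

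Apart from the cycles of Step 2, each non-hub node lies on at most one cycle of $\mathcal P$. On those cycles, hubs occur at most
$$|H|+\lambda u\cdot\frac{t}{2\lambda}+h^*=O(n/\lambda)$$
times. So the total length of $\mathcal P$ is at most $n+O(n/\lambda)$.

Finally, $O(n/\lambda)$ links are on $\mathcal P$ but not on $\mathcal C_0$. Indeed, Steps 1 and 6 create $O(\lambda u)$ such links, and Step 2 creates at most $n/\lambda$. Steps 3 to 5 create two for each inserted hub or connector. Put all these links into $X$. Every spanned link outside $X$ and $\mathcal C_0$ is then a chord. $\diamond$

### 4.2 Protecting every link

PROOF OF THEOREM 1: If $d$ is bounded by an absolute constant, take $W$ copies of the cover in (F3) and choose $C$ large enough. So assume that $d$ is large, and define $\lambda$ as in Theorem 3.

Replace each link of the spanning $r$-regular subgraph by two opposite arcs. Apply (F1) $\lambda$ times, deleting the arcs used after each application. The digraph stays regular, of degree at least $r/2$. Dropping the cycles of length two gives $\lambda$ packings, and each link is on at most two of them. In each packing, the number of cycles plus the number of uncovered nodes is $O(n\log d/r)$, which is at most $\lambda n/d$.

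Fix one of these packings as $\mathcal C_0$. Consider the finite set of triples $(\mathcal P,\Lambda,X)$ that satisfy all conclusions of Theorem 3 except possibly the bound on $\mu(\Lambda)$. For every $\mu$, one of them has $\mu(\Lambda)\le3/\lambda$. By the minimax theorem, some probability distribution on these triples satisfies
$$\Pr[v\in\Lambda]\le3/\lambda\qquad\forall v\in N .$$

Choose $\mathcal C_0$ uniformly among the $\lambda$ packings, and draw a triple from its distribution. Add to $\mathcal P$ two copies of a cover of $X$ from Lemma 2, and call the resulting family $\mathcal Q$. Its total length is always at most $n+O(n/\lambda)$. It gives a link protection at least 2 unless the link is on $\mathcal C_0$ or meets $\Lambda$. For each link, this failure has probability at most $8/\lambda$.

Put $\delta=d^{-\gamma}$, so that $1/\lambda\le2\delta^2$. Let
$$i=\lceil\delta W\rceil+1000,\qquad j=\lceil W/2\rceil+i,$$
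and take $j$ independent copies of $\mathcal Q$. Note that $j/i\le2/\delta$. A link has total protection below $W$ only if at least $i$ copies fail on it. The probability of this is at most
$$\binom ji\Big(\frac8\lambda\Big)^i\le\Big(\frac{24j}{i\lambda}\Big)^i\le(96\delta)^{1000}\le d^{-2}.$$

So in some outcome at most $n/d$ links have insufficient protection. Add $W$ copies of a cover of these links from Lemma 2. The result is feasible for (SCA), and it costs at most
$$j\big(n+O(n/\lambda)\big)+O(Wn/r)=(1+O(\delta))\frac{Wn}{2}+O(n).$$

For the linear relaxation, apply this bound with $LW$ in place of $W$, divide the solution by $L$, and let $L\to\infty$. The statement on redundancy follows from $m=dn/2$ and Proposition 1. $\diamond$

## 5. Conclusions and research directions

With unit costs and equal working capacities, the efficiency of p-cycles in regular networks of large degree does not depend on Hamiltonicity. Two-edge-connectivity, which survivability requires in any case, is enough. Fractional simple p-cycles then need asymptotically the same spare capacity as global rerouting, whatever the size of the network. The same holds for integer p-cycles when the working capacity $W$ is also large.

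Several questions remain. We have not optimized the exponent $1/400$, and we do not know whether the relative error can be reduced to $O(1/d)$. An additive term of order $n$ is necessary for integer solutions, since for $W=1$ every node must lie on a cycle, but its best constant is open.

Proposition 2 shows that the ratio to mesh restoration need not tend to 1 when the degrees differ by a constant factor. It would be interesting to determine the worst ratio as a function of that factor. Finally, the merging operation of Theorem 2 may be useful for generating columns in (RFS), where exact pricing is $\mathcal{NP}$-hard.
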